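# The Price of Symmetry in Single-State DEC-POMDPs: Fractional Growth Rates and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Skipping the symmetric images of policies in a Decentralized Partially Observable Markov Decision Process (DEC-POMDP) saves at most a factor equal to the number of automorphisms. Much more can be saved by searching only among joint policies that are themselves symmetric. We call the reward lost by this restriction over $T$ steps the price of symmetry.

In this paper, we show that this price cannot be predicted, even with two agents and a single state, where the unrestricted problem is trivial. The agents randomize privately and do not observe rewards. For any non-trivial finite symmetry group, we encode a probabilistic automaton as a single-state model whose price equals, up to constant factors, the sum over $t<T$ of the least rejection probability of a word of length at most $t$. Consequently, the price can be $T^{\alpha+o(1)}$ for every rational $\alpha\in(0,1)$, and it is undecidable whether it is bounded or linear. In contrast, for two identical agents sharing a policy in a single-state model with positive observation probabilities, the price is $O(\log T)$ or $\Theta(T)$, and the case can be read off the model.

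*Key words:* DEC-POMDP, Symmetry, Probabilistic Automata, Undecidability

## 1. Introduction

DEC-POMDPs model teams of agents that act on private observations. Finite-horizon planning in these models is NEXP-complete [4], so there is good reason to look for structure that shrinks the search.

Kang and Kim [14] study one such structure, the group $\Phi$ of automorphisms of the model. They find $\Phi$ through a graph encoding, and avoid repeating a computation on the symmetric images of a policy. As they point out, the gain is at most a factor of $|\Phi|$, which the growth in the number of policies soon overwhelms.

The natural way to gain more is to consider only joint policies that are invariant under $\Phi$. This ties decisions together in orbits, and so reduces the exponent in the size of the search space. For a single agent the restriction is free, since the agent can draw a random image of an optimal policy. A team without shared randomness cannot do this. The restriction is nevertheless widely used. Parameter sharing imposes it for automorphisms that exchange agents, and zero-shot coordination uses it for automorphisms that relabel actions and observations [13, 19].

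It is known that the restriction can lose value. Emmons et al. [8] give one-shot examples, and prove that locally optimal symmetric profiles are Nash equilibria. Tewolde et al. [18] determine the complexity of finding equilibria that respect the symmetries of a normal form game. Sudhakara and Nayyar [17] study optimal symmetric strategies under particular information structures. The setting closest to ours is that of Crawford and Haller [6], where the players of a repeated coordination game observe each other's actions and use the history to break the symmetry. One may hope for a general test that tells when the loss becomes negligible in this way.

We show that there is no such test. With hidden states this would say little about symmetry, since infinite-horizon planning is already undecidable for one agent [15]. We therefore allow only one state. An optimal unrestricted policy then repeats the best joint action, and all of the difficulty comes from the symmetry.

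Our main result (Theorem 2) shows that the price of symmetry in these models reproduces the cumulative error of a probabilistic automaton, within factors that do not depend on the horizon. It holds for two agents and every non-trivial finite group, whether or not the group exchanges the agents. It yields every rational growth exponent in $(0,1)$ (Corollary 1), and the undecidability of bounded versus linear growth (Corollary 2). To our knowledge, neither was known for single-state models. In our models some joint observations are impossible, and neither agent can affect the distribution of what the other sees. Theorem 1 shows that both features are necessary when the symmetry is the exchange of two identical agents.

The construction stores the state of the automaton in a pair of tokens, one held by each agent. This borrows the cryptographic practice of keeping a state in authenticated secret shares [12]. The main work is to show that the agents gain essentially nothing by any other use of the tokens, although the token set is fixed and the horizon is unbounded. We use the tensorization of maximal correlation, due to Witsenhausen [21] and extended to adaptively chosen inputs by Beigi and Gohari [3]. We also prove an adaptive counterpart of the dictatorship theorems for graph products of Alon et al. [1]. For comparison, when the observations do not depend on the actions, it is approximately decidable which joint distributions two agents can produce [7, 10].

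## 2. Formal Models: DEC-POMDPs and Probabilistic Automata

### 2.1. Single-State DEC-POMDPs

A *single-state DEC-POMDP* with two agents is a tuple $\langle A_1,A_2,Z_1,Z_2,O,R\rangle$, where

- $A_i$ and $Z_i$ are the finite sets of actions and observations of agent $i$,
- $O(\vec a,\vec z)$ is the probability of joint observation $\vec z$ after joint action $\vec a$,
- $R(\vec a)$ is the common reward.

All numbers are rational. At each step $t=1,2,\ldots$, both agents act, and then each receives its own observation. Rewards are neither observed nor discounted. A local policy $\pi_i(a\mid h)$ gives the probability of action $a$ after the agent's own history $h$ of actions and observations.

We realize the randomization by independent seeds $\omega_1,\omega_2$. The *view* $U_t$ of agent 1 consists of $\omega_1$ and its first $t$ observations, and determines its actions up to step $t+1$. The view $V_t$ of agent 2 is defined likewise, and $H_t=(U_t,V_t)$. The views at time $-1$ are empty.

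### 2.2. Probabilistic Automata

A *probabilistic automaton* $\mathcal A=\langle Q,\Sigma,\{M_\sigma\},q_0,Q_{\rm acc}\rangle$ has a finite state set $Q$, a finite non-empty alphabet $\Sigma$, a rational stochastic matrix $M_\sigma$ for each letter, an initial state $q_0$, and accepting states $Q_{\rm acc}$. We call it *proper* if $Q_{\rm acc}\neq\varnothing$ and $q_0\notin Q_{\rm acc}$.

Let $\mathrm{acc}(w)$ be the probability of being in $Q_{\rm acc}$ after reading $w$. The *error* of $\mathcal A$ is the non-increasing function
$$e(t)=1-\max_{|w|\le t}\mathrm{acc}(w).$$

We use the following theorem of Condon and Lipton [5], in the form given by Madani et al. [15]. For any fixed $0<\epsilon<1/2$, no algorithm distinguishes automata that accept some word with probability above $1-\epsilon$ from automata that accept every word with probability at most $\epsilon$.

## 3. Symmetric Policies in DEC-POMDPs

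In this section, we define the price of symmetry and identify cases in which it behaves simply.

### 3.1. Definition of the Price of Symmetry

The first definition is that of Kang and Kim [14], specialized to one state.

**Definition 1.** *An automorphism $\phi$ consists of a permutation $\phi_I$ of the agents and bijections $A_i\to A_{\phi_I(i)}$ and $Z_i\to Z_{\phi_I(i)}$ such that $O(\phi\vec a,\phi\vec z)=O(\vec a,\vec z)$ and $R(\phi\vec a)=R(\vec a)$ for all $\vec a,\vec z$. It is intra-agent if $\phi_I$ is the identity, and inter-agent otherwise.*

A joint policy is *invariant* under $\phi$ if $\pi_{\phi_I(i)}(\phi a\mid\phi h)=\pi_i(a\mid h)$ for all $i,a,h$. In that case, every joint trajectory has the same probability as its image under $\phi$.

**Definition 2.** *The price of symmetry for a group $\Phi$ of automorphisms is*
$$\Delta(T)=T\max_{\vec a}R(\vec a)-\max_{\vec\pi}\ \mathbb E_{\vec\pi}\sum_{t=1}^T R(\vec a_t),$$
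*where $\vec\pi$ ranges over the joint policies invariant under every $\phi\in\Phi$. Unless stated otherwise, $\Phi$ is the group of all automorphisms.*

### 3.2. Properties of the Price for Identical Agents

The agents are *identical* if $A_1=A_2=A$, $Z_1=Z_2$, and exchanging them without relabeling is an automorphism. Invariance under this exchange means $\pi_1=\pi_2$. The model is *signalling* if, for some action of an agent, the distribution of that agent's observation depends on the other agent's action.

**Theorem 1.** *Consider a single-state DEC-POMDP with two identical agents, and let $\Phi$ be generated by their exchange.*

1. *If some joint action $(a,a)$ maximizes $R$, then $\Delta(T)=0$.*
2. *If the model is signalling, then $\Delta(T)=O(\log T)$.*
3. *If neither condition holds and all entries of $O$ are positive, then $\Delta(T)=\Theta(T)$.*

*Proof.* The first statement is immediate.

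For the second, suppose that an agent playing $b$ sees different distributions when the other plays $a_0$ or $a_1$. Each agent draws a uniform identifier from $\{1,\ldots,T\}$ and encodes it as a binary word. For each bit $c$, it tosses a fair coin, and either plays $a_c$ and records an erasure, or plays $b$ and records its observation.

The channel from one agent's word to the other's record is memoryless and has positive capacity. By the random coding bound [9], words of length $O(\log T)$ allow a decoding error of at most $1/T$. With probability at least $1-3/T$, both agents decode correctly and the identifiers differ. Their order then assigns the two components of an optimal joint action for all remaining steps.

For the third statement, let $\delta$ be the least entry of $O$, and fix an integer $s\ge1+2/\delta^3$. We first prove a reverse hypercontractive inequality of the kind studied in [16]. For every joint action and all non-negative functions $u(z_1)$ and $v(z_2)$,
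$$\mathbb E[(uv)^s]\ge(\mathbb Eu\,\mathbb Ev)^s.\tag{1}$$
We may assume $\mathbb Eu=\mathbb Ev=1$. Let $1+\gamma$ be the largest value of $u$ or $v$. Then $|u-1|,|v-1|\le\gamma/\delta$, so $\mathbb E[uv]\ge1-\gamma^2/\delta^2$. Also, $uv\ge1+\gamma$ with probability at least $\delta$. We have $z^s\ge1+s(z-1)$ for $z\ge0$, and the term $\binom s2(z-1)^2$ can be added to the right side when $z\ge1$. Hence
$$\mathbb E[(uv)^s]\ge1-s\gamma^2/\delta^2+\delta\tbinom s2\gamma^2\ge1.$$

Now fix a shared policy and a step $n+1$. Some action $a$ is played there by each agent with probability at least $1/|A|$. Let $\mu_t$ and $\nu_t$ be the probabilities, given $H_t$, that agents 1 and 2 respectively play it.

Since there is no signalling, $\mu_t$ depends only on $U_t$, and $\nu_t$ only on $V_t$. By Equation 1, $(\mu_t\nu_t)^s$ is a submartingale for $0\le t\le n$. By independence of the seeds and Jensen's inequality, its initial expectation is at least $|A|^{-2s}$. Thus the suboptimal joint action $(a,a)$ has at least this probability at step $n+1$. This gives $\Delta(T)=\Omega(T)$, and $\Delta(T)=O(T)$ always holds. □

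## 4. Encoding an Automaton as a DEC-POMDP

Fix a proper automaton $\mathcal A$, a non-trivial finite group $K$, and a homomorphism $\chi:K\to\{\pm1\}$. The elements with $\chi(k)=-1$ will exchange the agents. We use the constants
$$\tau=\frac1{10^5|Q|},\qquad\beta=\tau^2,\qquad\kappa=\beta^2,\qquad\rho=\kappa^4.$$

### 4.1. Graph Encoding of the States

A state $q$ will be represented by a random edge of a graph $\Gamma_q$ on a set $X$ of *tokens*. We regard an undirected graph as a symmetric set of ordered pairs.

Write $\Gamma=\bigcup_{q\in Q}\Gamma_q$ and $\Gamma_\bot=(X\times X)\setminus\Gamma$. Let $\Gamma(x)$ be the set of neighbors of $x$, and let $P_q$ be the uniform distribution on $\Gamma_q$. When $K$ acts on $X$, we write $K(x,y)=\{(kx,ky):k\in K\}$.

**Lemma 1.** *One can compute a finite set $X$, a free action of $K$ on $X$ with at least three orbits, and edge-disjoint, loopless, $K$-invariant regular graphs $\Gamma_q$ $(q\in Q)$ of positive degree, such that:*

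*(a) Two distinct tokens have at most two common neighbors in $\Gamma$. Two distinct tokens in one orbit are non-adjacent and have no common neighbor.*

*Moreover, for every $q\in Q\cup\{\bot\}$ and $(x,y)\sim P_q$:*

*(b) $|\mathrm{Cov}(f(x),g(y))|\le\rho\sqrt{\mathrm{Var}f(x)\,\mathrm{Var}\,g(y)}$ for all real functions $f,g$.*

*(c) $\Pr[y\in\Gamma(x'')\mid x=x']\le\rho$ for all tokens $x'\ne x''$.*

*(d) If $b>0$ and $f,g$ are partial maps from $X$ to $X$ under which every token has at most $b|X|$ preimages, then*
$$\Pr[(f(x),g(y))\in\Gamma\setminus K(x,y)]\le14|Q|\sqrt b+\rho.$$

The proof is in the Appendix. By regularity, every $P_q$, including $P_\bot$, has uniform marginals.

We record one consequence of (a). Let $\mu,\nu$ be sub-probability vectors on $X$ with entries at most $b$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{(x,y)\in\Gamma}\mu(x)\nu(y)\Big)^2\le\sum_{y,y'}\nu(y)\nu(y')\,\mu(\Gamma(y)\cap\Gamma(y'))\le3b.\tag{2}$$
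Here the terms with $y=y'$ contribute at most $b$, and the others at most $2b$.

### 4.2. The Model and Its Symmetries

We add a start token $\star$, fixed by $K$, and put $X^+=X\cup\{\star\}$. The *label* $\ell(x,y)$ is $q$ if $(x,y)\in\Gamma_q$ with $q\in Q$. We set $\ell(\star,\star)=q_0$, and give all other pairs the label $\bot$. The model $\mathcal M$ is as follows.

- **Actions.** An action is a triple $(u,\sigma,v)\in X^+\times\Sigma\times X^+$. We say that the agent *submits* $u$, *reads* $\sigma$, and *claims* $v$.
- **Observations.** If the submitted pair has label $q\in Q$ and both agents read the same letter $\sigma$, a pair $(x,y)$ is drawn from $\sum_{q'}M_\sigma(q,q')P_{q'}$. Otherwise it is drawn from $P_\bot$. Agent 1 observes $x$ and agent 2 observes $y$. Each also observes a flag telling whether its new token equals the one it submitted.
- **Relabelings.** For $k\in K$, the map $\phi_k$ applies $k$ to every token in the actions and observations. It exchanges the agents if $\chi(k)=-1$.
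- **Rewards.** A joint action is *accepted* if the claimed pair has its label in $Q_{\rm acc}$, and then its reward is 1. The other joint actions are *rejected*. Each of their orbits under $\{\phi_k\}$ receives a different rational reward in $[0,1/2]$.

The flags and the distinct rewards serve only to exclude further automorphisms. An unrestricted team earns 1 at every step by claiming a fixed accepting edge.

**Lemma 2.** *The automorphisms of $\mathcal M$ are exactly the maps $\phi_k$. They form a group isomorphic to $K$.*

*Proof.* The labels and the distributions $P_q$ are symmetric and $K$-invariant, so each $\phi_k$ is an automorphism. These maps are distinct because $K$ acts freely.

Let $\psi$ be any automorphism. It maps every rejected joint action into its own orbit. Any joint action in which an agent claims $\star$ is rejected.

Fix a letter $\sigma$ and tokens $u_0,u_1,u_2$ from different orbits. Put $a_i=(u_i,\sigma,\star)$ and $b=(\star,\sigma,\star)$. After composing with some $\phi_k$, we may assume that $\psi$ fixes $(a_0,b)$. It also fixes $(b,b)$, so both of its action maps fix $b$. Hence it does not exchange the agents.

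Suppose that one agent's map fixes $a_i$. Then the other's map fixes every action $a\notin Ka_i$, because $(a_i,a)$ is the only member of its orbit with first component $a_i$, and likewise with the components reversed. Starting from $a_0$, we find that agent 2's map fixes $a_1$ and $a_2$. Therefore agent 1's map is the identity, and then so is agent 2's.

Finally, the token $x$ can be observed with a raised flag exactly when $x$ was submitted, and with a lowered flag exactly when it was not. Distinct observations are thus possible under distinct sets of actions, so $\psi$ fixes them all. □

## 5. Properties of Policies in the Encoded Model

In this section, we prove three lemmas about a fixed joint policy in $\mathcal M$. Let $(x_t,y_t)$ be the tokens observed at step $t$. The flags carry no further information, so we take $U_t=(\omega_1,x_1,\ldots,x_t)$ and $V_t=(\omega_2,y_1,\ldots,y_t)$.

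### 5.1. Correlation Between the Agents

Given $H_{t-1}$, the pair $(x_t,y_t)$ is drawn from a mixture of the $P_q$, all of which have uniform marginals. Hence, given $H_t$, the tokens $x_{t+1},x_{t+2},\ldots$ are independent and uniform. This gives two facts, which also hold with the agents reversed.

- **(N1)** If $f$ is a function of $U_n$ and $t\le n$, then $\mathbb E[f\mid H_t]=\mathbb E[f\mid U_t]$.
- **(N2)** If $1\le r\le n$ and $(x_r,y_r)$ has distribution $\sum_qw_qP_q$ given $H_{r-1}$, then $y_r$ has distribution $\sum_qw_qP_q(\cdot\mid x_r)$ given $H_{r-1}$ and $U_n$.

The next lemma is a case of the monotonicity of maximal correlation [3, 21]. We include its short proof.

**Lemma 3.** *Let the event $E$ and the finite-valued variable $L$ be determined by $U_n$, and let $E'$ and $L'$ be determined by $V_n$. The variables may be undefined, and $L=L'$ requires both to be defined.*

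*(a) For $-1\le t\le n$, with $p=\Pr[E\mid H_t]$ and $p'=\Pr[E'\mid H_t]$,*
$$\big|\Pr[E\cap E'\mid H_t]-pp'\big|\le\rho\sqrt{pp'}.$$

*(b) $\Pr[L=L']\le\max_z\Pr[L=z]+\rho$.*

*(c) If $\Pr[E\triangle E']\le\eta$, then $\Pr[E\cap E']\ge1-2\eta-\rho$ or $\Pr[E\cup E']\le2\eta+\rho$.*

*Proof.* Let $d_s$ and $d'_s$ be the increments of the martingales $\Pr[E\mid H_s]$ and $\Pr[E'\mid H_s]$. The covariance in (a) equals $\sum_{s>t}\mathbb E[d_sd'_s\mid H_t]$. A term with $s=0$ vanishes, by (N1) and independence of the seeds.

For $s\ge1$ and fixed $H_{s-1}$, (N1) shows that $d_s$ and $d'_s$ are mean-zero functions of $x_s$ and $y_s$, respectively. Lemma 1(b), applied to each component of the mixture, gives
$$|\mathbb E[d_sd'_s\mid H_{s-1}]|\le\rho\sqrt{\mathbb E[d_s^2\mid H_{s-1}]\,\mathbb E[d_s'^2\mid H_{s-1}]}.$$
By the Cauchy–Schwarz inequality, the covariance is at most $\rho\sqrt{p(1-p)p'(1-p')}$ in absolute value.

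For (b), apply (a) with $t=-1$ to the events $L=z$ and $L'=z$, and sum over $z$. For (c), apply (b) to the indicators of $E$ and $E'$. □

### 5.2. The Origin of a Valid Pair

We call a random pair $(F,G)$ in $X^+\times X^+$ *balanced* if, for some $k\ne1$, it has the same distribution as $(kF,kG)$ or as $(kG,kF)$. Under a policy invariant under a non-identity automorphism, every submitted pair and every claimed pair is balanced.

The next lemma says that a balanced pair which is almost always valid is either the start pair or a copy of the pair observed at one fixed step.

**Lemma 4.** *Let $n\ge0$, and let $F$ and $G$ be functions of $U_n$ and $V_n$, respectively. Suppose that $(F,G)$ is balanced and $\Pr[\ell(F,G)=\bot]\le\rho$. Then either $\Pr[F=G=\star]\ge0.99$, or there are $r\in\{1,\ldots,n\}$ and $k\in K$ with*
$$\Pr[(F,G)=(kx_r,ky_r)]\ge0.99.$$

*Proof.* The events $F=\star$ and $G=\star$ differ with probability at most $\rho$. By Lemma 3(c), we may assume that their union has probability at most $3\rho$. Then $\Pr[(F,G)\notin\Gamma]\le4\rho$.

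*Step 1: No token is likely.* Let $x\in X$ and $p=\Pr[F=x]$.

If $(F,G)$ is distributed as $(kG,kF)$, then $\Pr[G=kx]=p$. Since $x$ and $kx$ are non-adjacent, Lemma 3(a) gives $4\rho\ge p^2-\rho$.

If $(F,G)$ is distributed as $(kF,kG)$, then $\Pr[F=kx]=p$. One of the disjoint sets $\Gamma(x)$ and $\Gamma(kx)$ contains $G$ with probability at most $1/2$, so $4\rho\ge p/2-\rho$.

In both cases $p\le3\kappa^2$. The same bound holds for $G$.

*Step 2: The agents decide together.* For $x\in X$, put $\mu_t(x)=\Pr[F=x\mid U_t]$ and $\nu_t(x)=\Pr[G=x\mid V_t]$. Define two events:

- $E_t$: some token has $\mu_t$-mass at least $\kappa$.
- $D_t$: some set of at most two tokens has $\mu_t$-mass at least $1-\kappa$.

Note that $D_t\subseteq E_t$. Define $E'_t$ and $D'_t$ from $\nu_t$ in the same way. We claim that
$$\Pr[E_t\setminus D'_t]\le4\kappa\quad\text{and}\quad\Pr[E'_t\setminus D_t]\le4\kappa.\tag{3}$$

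On $E_t$, let $L$ be the first token, in a fixed order, with $\mu_t(L)\ge\kappa$. By Step 1 and Markov's inequality, $\Pr[L=x]\le3\kappa$ for every $x$. Outside $D'_t$, Lemma 1(a) shows that at most one token $x$ has $\nu_t(\Gamma(x))\ge1-\kappa/2$. Let $L'$ be this token, if it exists.

Put $\epsilon_t=\Pr[(F,G)\notin\Gamma\mid H_t]$. On $E_t$, (N1) and Lemma 3(a) give
$$\epsilon_t\ge\kappa\big(1-\nu_t(\Gamma(L))\big)-\rho.$$
So on $E_t\setminus D'_t$, either $\epsilon_t+\rho>\kappa^2/2$ or $L=L'$. The first event has probability at most $10\rho/\kappa^2=10\kappa^2$, by Markov's inequality. The second has probability at most $3\kappa+\rho$, by Lemma 3(b). This proves the first bound in Equation 3, and the other is symmetric.

*Step 3: They decide at a fixed step.* By Equation 3, $\Pr[E_t\triangle E'_t]\le8\kappa$. By Lemma 3(c), each $t$ satisfies
$$\Pr[E_t\cup E'_t]\le17\kappa\quad\text{or}\quad\Pr[E_t\cap E'_t]\ge1-17\kappa.$$
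The first alternative holds at $t=-1$ by Step 1, and the second holds at $t=n$. Let $r\ge0$ be the first time at which the second holds. Then
$$\Pr[E_{r-1}\cup E'_{r-1}]\le17\kappa,\qquad\Pr[D_r\cap D'_r]\ge1-25\kappa.$$

*Step 4: They copy the tokens of that step.* Let $L_1,L_2$ be the two tokens of largest $\mu_r$-mass, with ties broken by the fixed order. Leave each undefined if its mass is below $\beta$. Define $L'_1,L'_2$ from $\nu_r$.

On $D_r$, the probability given $U_r$ that $F\notin\{L_1,L_2\}$ is at most $\kappa+2\beta\le3\beta$, and similarly for $G$. Let $\Omega$ be the event that neither $E_{r-1}$ nor $E'_{r-1}$ occurs, and that $(F,G)=(L_i,L'_j)\in\Gamma$ for some $i,j$. Then
$$\Pr[\Omega]\ge1-42\kappa-6\beta-4\rho\ge1-7\beta.$$

Outside $E_{r-1}$, Markov's inequality gives
$$\Pr[L_i=x\mid H_{r-1}]\le\mu_{r-1}(x)/\beta\le\beta.$$
The same holds for $L'_j$ outside $E'_{r-1}$. If $r=0$, then $L_i$ and $L'_j$ are independent, and Equation 2 gives $\Pr[\Omega]\le4\sqrt{3\beta}$, a contradiction. Hence $r\ge1$.

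Fix $H_{r-1}$ outside $E_{r-1}\cup E'_{r-1}$. Then $L_i$ and $L'_j$ are partial maps of $x_r$ and $y_r$, under which every token has at most $\beta|X|$ preimages. Applying Lemma 1(d) to the four pairs $(i,j)$, we obtain
$$\Pr[(F,G)\in K(x_r,y_r)]\ge1-7\beta-56|Q|\tau-4\rho\ge0.999.$$

Since $K$ acts freely, $U_n$ determines the element $k$ with $F=kx_r$, when there is one. Likewise $V_n$ determines the element with $G=ky_r$. These two elements agree with probability at least $0.999$. By Lemma 3(b), both equal one fixed $k$ with probability at least $0.998-\rho$. □

### 5.3. Chains of Copies

Repeated use of Lemma 4 would lose $0.01$ each time. The next lemma prevents these losses from accumulating.

Fix $t\ge0$. Let $(F_0,G_0)$ be the pair claimed at step $t+1$, and let $\epsilon$ be the probability of rejection at that step.

**Definition 3.** *An open chain consists of steps $t+1=r_0>r_1>\cdots>r_j\ge1$ and elements $k_1,\ldots,k_j\in K$, where $j\ge0$. For $1\le i\le j$, let $(F_i,G_i)$ be the pair submitted at step $r_i$. Link $i$ consists of the equations*
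$$F_{i-1}=k_ix_{r_i},\qquad G_{i-1}=k_iy_{r_i}.$$
*A closed chain has a further link $j+1$, consisting of $F_j=\star$ and $G_j=\star$. The defect of a chain is the probability that some equation in it fails.*

A submitted pair with label $\bot$ always produces an observed pair with label $\bot$. Hence, almost surely, for $0\le i\le j$,
$$\text{acceptance at step }t+1\text{ and links }1,\ldots,i\text{ imply }\ell(F_i,G_i)\ne\bot.\tag{4}$$

**Lemma 5.** *If an open or closed chain has defect $\eta\le1/10$, then $\eta\le2\epsilon$.*

*Proof.* Let $B$ and $B'$ be the events that an equation of agent 1 or of agent 2 fails, respectively. They are determined by $U_t$ and $V_t$. By Lemma 3(a), $\Pr[B\cap B']\le\eta^2+\rho\eta$.

Condition on a view $U_t$ in $B$, and let $i$ be the least index at which agent 1's equation fails. Suppose that $B'$ does not occur and that step $t+1$ is accepted. Then $\ell(F_{i-1},G_{i-1})\ne\bot$, by Equation 4.

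This is impossible for $i=j+1$, where $G_j=\star\ne F_j$. For $i\le j$, it requires $y_{r_i}$ to be adjacent to $k_i^{-1}F_{i-1}$. That token is determined by $U_t$ and differs from $x_{r_i}$. By (N2) and Lemma 1(c), the adjacency has conditional probability at most $\rho$.

Thus acceptance occurs together with $B\setminus B'$ with probability at most $\rho\eta$. The same holds for $B'\setminus B$. Therefore
$$\eta\le\epsilon+\eta^2+3\rho\eta\le\epsilon+\eta/2.\qquad\square$$

## 6. Growth Rates and Computational Complexity

### 6.1. The Price of Symmetry in the Encoded Model

We can now state the main theorem.

**Theorem 2.** *Let $\mathcal A$ be a proper probabilistic automaton with state set $Q$ and error $e$. Let $K$ be a non-trivial finite group, and let $\chi:K\to\{\pm1\}$ be a homomorphism. One can compute a single-state DEC-POMDP with two agents and rewards in $[0,1]$ such that:*

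1. *Its automorphism group is $K$, and $k$ is inter-agent exactly when $\chi(k)=-1$.*
2. *For every $T\ge1$, with $\rho=(10^5|Q|)^{-16}$,*
$$\frac\rho6\sum_{t=0}^{T-1}e(t)\ \le\ \Delta(T)\ \le\ 4\sum_{t=0}^{T-1}e(t).$$

*The lower bound applies to the loss of every joint policy that is invariant under even one non-identity automorphism. The upper bound is met by a deterministic invariant policy that does not depend on $T$.*

*Proof.* We take the model $\mathcal M$. The first statement is Lemma 2.

For the upper bound, let block $j\ge0$ consist of steps $2^j,\ldots,2^{j+1}-1$. In block $j$, both agents read a best word of length at most $2^j$. Each submits $\star$ with the first letter, and its latest observed token with every later letter. In unused steps it submits $\star$ and reads a fixed letter. Throughout block $j+1$, it claims the token observed after the last letter of this word, or $\star$ if the word is empty. In block 0 it claims $\star$.

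This policy is invariant under every $\phi_k$, and the labels follow the run of $\mathcal A$. A step $s$ in block $j+1$ therefore loses at most $e(2^j)\le e(\lfloor(s-1)/4\rfloor)$. Step 1 loses at most $e(0)=1$. Summing over $s\le T$ gives the bound.

For the lower bound, fix a policy invariant under some $\phi_k$ with $k\ne1$. Let $\epsilon$ be its probability of rejection at step $t+1$. A rejection costs at least $1/2$, so it suffices to prove $\epsilon\ge\rho\,e(t)/3$. This is clear if $\epsilon>\rho/3$. We assume $\epsilon\le\rho/3$, and prove $e(t)\le3\epsilon$.

We first build a closed chain with defect at most $2\epsilon$. The open chain with $j=0$ has defect zero. Given an open chain with defect at most $2\epsilon$, Equation 4 yields
$$\Pr[\ell(F_j,G_j)=\bot]\le3\epsilon\le\rho.$$
The pair $(F_j,G_j)$ is balanced, so Lemma 4 applies with $n=r_j-1$. It either closes the chain or extends it by a link at a step $r_{j+1}<r_j$. The new defect is at most $2\epsilon+0.01\le1/10$. By Lemma 5, it is in fact at most $2\epsilon$. The steps decrease, so the chain eventually closes.

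We next compare this chain with $\mathcal A$. Condition on $U_t$. This fixes the letter $\sigma_i$ read by agent 1 at each step $r_i$. For $0\le i\le j$, let $C_i$ be the event that links $i+1,\ldots,j+1$ hold, and define a row vector on $Q$ by
$$b_i(q)=\Pr[C_i\text{ and }\ell(F_i,G_i)=q\mid U_t].$$
The vector $b_j$ is at most the unit vector of $q_0$.

For $i\ge1$, both $C_i$ and $\ell(F_i,G_i)$ are determined by $H_{r_i-1}$. Condition on this history as well, and suppose that the label is $q\in Q$. If agent 2 also reads $\sigma_i$, then (N2) shows that $\ell(x_{r_i},y_{r_i})$ has distribution $M_{\sigma_i}(q,\cdot)$. In every other case, the new label is $\bot$. Under link $i$, the new label equals $\ell(F_{i-1},G_{i-1})$. Hence $b_{i-1}\le b_iM_{\sigma_i}$ entrywise, and since $j\le t$,
$$\sum_{q\in Q_{\rm acc}}b_0(q)\le\mathrm{acc}(\sigma_j\cdots\sigma_1)\le1-e(t).$$
The expectation of the left side is the probability that all links hold and step $t+1$ is accepted. This is at least $1-3\epsilon$, so $e(t)\le3\epsilon$. □

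The mechanism differs from the one in Theorem 1, where the agents first break the symmetry. By Lemma 3(b), the agents in $\mathcal M$ can never agree on a fair random bit with probability above $1/2+\rho$. Yet their reward per step approaches the optimum whenever $e(t)\to0$.

### 6.2. Fractional Exponents and Undecidability

It remains to choose the automaton. We adapt the two-branch construction of Gimbert and Oualhadj [11], and keep track of the lengths of words.

**Lemma 6.** *Let $\mathcal B$ be a probabilistic automaton, let $\theta>0$, and suppose that $c\in(0,1)$ and $\bar c=c^{1+\theta}$ are rational. From $\mathcal B,c,\bar c$ one can compute a proper automaton whose error satisfies:*

*(a) $e(t)\le t^{-\theta+o(1)}$, if $\mathcal B$ accepts some word with probability at least $c$.*

*(b) $e(t)=\Omega(t^{-\theta})$, if $\mathcal B$ accepts every word with probability at most $c$.*

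*(c) $e(t)\ge1/2$ for all $t$, if $\mathcal B$ accepts every word with probability at most $\bar c$.*

*Proof.* We add letters $\sharp$ and $\flat$. From a new initial state, every letter leads to the start of one of two branches, each with probability $1/2$.

- The left branch has the states of $\mathcal B$, an idle state, and a sink. It starts at the initial state of $\mathcal B$, and the old letters act as in $\mathcal B$. The letter $\sharp$ sends accepting states of $\mathcal B$ to the start, and its other states to idle. The letter $\flat$ sends all states of $\mathcal B$ to the sink, and idle to the start.
- The right branch has a start, an idle state, and a sink. The letter $\sharp$ sends the start to idle with probability $1-\bar c$. The letter $\flat$ sends the start to the sink, and idle to the start.

All remaining transitions are self-loops. The accepting states are the left sink and the two non-sink states on the right.

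The empty word is rejected. Any other word consists of a first letter, some number $m$ of segments each ending in its only $\flat$, and a tail without $\flat$.

Suppose that segment $i$ contains $n_i$ letters $\sharp$. If not yet absorbed, the right branch enters its sink in this segment with probability $r_i=\bar c^{\,n_i}$. The corresponding probability $l_i$ on the left is a product of $n_i$ acceptance probabilities of $\mathcal B$. The word is rejected with probability
$$\tfrac12\prod_i(1-l_i)+\tfrac12\Big(1-\prod_i(1-r_i)\Big).\tag{5}$$

For (a), let $w$ be the given word, and use $m=\lceil n^2c^{-n}\rceil$ segments $(w\sharp)^n\flat$. The length is $c^{-n-o(n)}$, and Equation 5 is at most $\exp(-n^2)+m\bar c^{\,n}=c^{\theta n-o(n)}$. Take the largest $n$ for which the length is at most $t$.

For (b), we have $r_i\ge l_i^{1+\theta}$. If $\sum_il_i\le1/2$, the first term of Equation 5 is at least $1/4$. Otherwise, convexity gives $\sum_ir_i\ge2^{-1-\theta}m^{-\theta}$. Since $m\le t$, the second term is $\Omega(t^{-\theta})$.

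For (c), we have $l_i\le r_i$, so Equation 5 is at least $1/2$. □

In both corollaries below, $K$ and $\chi$ are arbitrary as in Theorem 2. In particular, the only non-identity automorphism may be one inter-agent involution, or one intra-agent involution.

**Corollary 1.** *For every rational $\alpha\in(0,1)$, there is a single-state DEC-POMDP with two agents and automorphism group $K$ such that $\Delta(T)=\Omega(T^\alpha)$ and $\Delta(T)\le T^{\alpha+o(1)}$.*

*Proof.* Write $\theta=1-\alpha=a/b$ with positive integers $a,b$, and take $c=2^{-b}$ and $\bar c=2^{-a-b}$. Let $\mathcal B$ reject the empty word and accept every other word with probability $c$. Combine Lemma 6(a) and (b) with Theorem 2. □

**Corollary 2.** *No algorithm, given a single-state DEC-POMDP with two agents and automorphism group $K$, and a rational $\delta>0$, distinguishes the following cases:*

- *$\Delta(T)$ is bounded.*
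- *$\Delta(T)\ge\delta T$ for every $T$.*

*Proof.* Let $\mathcal B$ be an instance of the Condon–Lipton problem with $\epsilon=1/8$. Apply Lemma 6 with $c=1/2$ and $\theta=2$, so that $\bar c=1/8$. Then apply Theorem 2, and put $\delta=\rho/12$.

If $\mathcal B$ accepts a word with probability above $7/8$, then $e(t)\le t^{-2+o(1)}$ is summable, and $\Delta(T)$ is bounded. In the other case, $e(t)\ge1/2$ for all $t$, and $\Delta(T)\ge\delta T$. □

## 7. Conclusion

We have examined whether the linear savings from automorphisms can be improved by searching only among symmetric joint policies. Already for two agents, one state, and a group of order two, the resulting loss can have any rational growth exponent in $(0,1)$. No algorithm can tell whether it stays bounded or grows linearly. A planner that makes this restriction therefore cannot have a complete test for its long-run safety, and must rely on sufficient conditions. For two identical agents sharing a policy in a single-state model, the ability to signal is one such condition.

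Our models have very large action and observation sets, and the constant in the lower bound is very small. We do not know how small these sets can be made. It also remains open whether a dichotomy like that of Theorem 1 holds for every group and every number of agents when all observation probabilities are positive.

## Appendix

We prove Lemma 1 by taking a random lift [2] of an explicit graph. Let $\xi=\rho/10$ and let $p$ be a large prime. All limits are for $p\to\infty$.

**Construction.** Start with the $n=p^2$ points of the affine plane over $\mathbb F_p$. Give each $q\in Q$ its own set of $s=\lfloor p/|Q|\rfloor$ directions. The *base graph* $B_q$ joins two points when the line through them has one of these directions. Its degree is $d=s(p-1)$, and $d\ge n/(2|Q|)$ for large $p$.

The adjacency matrix of $B_q$ is a sum of $s$ terms $p\Pi-I$, where $\Pi$ averages along the lines of one direction. On mean-zero vectors, these projections have orthogonal ranges. Hence all eigenvalues on that subspace are at most $p$ in absolute value.

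Replace each point by a *block*, a copy of $K\times\{1,\ldots,n^6\}$ on which $K$ acts by left multiplication. Let $m=|K|n^6$ be the block size, let $X$ be the union of the blocks, and put $N=nm$. For each edge of $B_q$, independently choose a uniform $K$-equivariant bijection between its two blocks, and put the resulting matching in $\Gamma_q$. These graphs are edge-disjoint, loopless, $K$-invariant and $d$-regular.

**Property (a).** A token has no neighbor in its own block, and at most one in any other block. This proves the assertion about orbits.

It also shows that two tokens with three common neighbors would, together with those neighbors, occupy five distinct blocks. The six edges involved would come from independent bijections. The expected number of such configurations is at most $N^5/m^6\le1/n$, so (a) holds with probability tending to 1.

**The case $q=\bot$.** The degree of $\Gamma$ is $D=|Q|d<n$. On mean-zero vectors, the adjacency matrix of $\Gamma_\bot$ acts as the negative of that of $\Gamma$. Thus (b) and (c) both hold with the constant $D/(N-D)\le1/(m-1)\le\rho$.

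The distribution $P_\bot$ is at most twice the uniform distribution on $X\times X$. So Equation 2 gives (d), with the bound $2\sqrt{3b}$. From now on, $q\in Q$.

**Properties (b) and (c).** Property (c) follows from (a), since $2/d\le\rho$.

For (b), we use the matrix Hoeffding inequality [20, Theorem 1.3]. If $Y_j$ are independent, mean-zero, symmetric $r\times r$ matrices with $Y_j^2\preceq C_j^2$ for fixed symmetric $C_j$, then
$$\Pr\Big[\big\|\textstyle\sum_jY_j\big\|\ge u\Big]\le2r\exp\Big(-u^2\big/\big(8\|\textstyle\sum_jC_j^2\|\big)\Big).$$
Take $Y_j$ to be the centered adjacency matrix of one matching, and $C_j$ the coordinate projection on its two blocks. Then $\sum_jC_j^2=dI$. With probability at least $1-2N\exp(-\xi^2d/8)\to1$, the adjacency matrix of $\Gamma_q$ is within $\xi d$ of its expectation.

That expectation is the tensor product of the adjacency matrix of $B_q$ with the $m\times m$ averaging matrix. Hence the adjacency matrix of $\Gamma_q$ has norm at most $p+\xi d\le2\xi d$ on mean-zero vectors. This proves (b).

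We also need this bound for a second graph. Let $X^{(2)}$ consist of the ordered pairs of tokens in the same block but in different orbits, so that $|X^{(2)}|=N(m-|K|)$. Applying each bijection to both coordinates gives a $d$-regular graph $\Gamma_q^{(2)}$ on $X^{(2)}$.

A uniform equivariant bijection sends any such pair to a uniform such pair in the target block. The same argument therefore bounds the norm of $\Gamma_q^{(2)}$ on mean-zero vectors by $2\xi d$, with probability tending to 1.

**Property (d).** Call $(x,y)\in\Gamma_q$ *bad* if $(f(x),g(y))\in\Gamma\setminus K(x,y)$. There are $dN$ pairs in $\Gamma_q$. We divide the bad ones into three classes.

*Class 1: $f(x)$ is in the block of $y$, and $g(y)$ is in the block of $x$.* Each $x$ has at most one such neighbor $y$. This class has at most $N\le\xi dN$ pairs.

*Class 2: $f(x)$ is in the block of $x$, and $g(y)$ is in the block of $y$.* Equivariance and badness imply $f(x)\notin Kx$ and $g(y)\notin Ky$. So $(x,f(x))$ and $(y,g(y))$ are adjacent in $\Gamma_q^{(2)}$. These vertices range over two sets of size at most $N$. By the spectral bound, this class has at most
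$$\frac{dN^2}{|X^{(2)}|}+2\xi dN\le3\xi dN$$
pairs.

*Class 3: $(x,y)$ and its image lie over different undirected base edges.* For a set $J$ of base edges, let $W_J$ be the set of pairs in $X\times X$ whose image is an edge of $\Gamma$ over a base edge outside $J$. Let $Y_J$ count the pairs of $\Gamma_q\cap W_J$ that lie over $J$.

Fix $q,J,f,g$, and condition on the bijections outside $J$. Then $W_J$ is fixed, and $\mathbb EY_J\le|W_J|/m$.

Reveal the bijections over $J\cap B_q$, one orbit representative at a time. This takes at most $dN/(2|K|)$ steps. Two outcomes of a step can be coupled so that the completed bijections differ on at most two orbits, which changes $Y_J$ by at most $4|K|$. Azuma's inequality gives
$$\Pr\big[Y_J>|W_J|/m+\xi dN\big]\le\exp\big(-\xi^2dN/(16|K|)\big).$$
There are at most $|Q|\,2^{n^2}(N+1)^{2N}$ choices of $q,J,f,g$, and $d/\log N\to\infty$. With probability tending to 1, we therefore have $Y_J\le|W_J|/m+\xi dN$ for all choices at once.

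Fix a lift with this property, the spectral bounds, and (a). Let $f,g$ satisfy the hypothesis of (d). By Equation 2, $|W_J|\le N^2\sqrt{3b}$. Since $N/m=n\le2|Q|d$, every $J$ satisfies
$$Y_J\le\big(2|Q|\sqrt{3b}+\xi\big)dN.$$
For a uniformly random $J$, each pair in Class 3 is counted by $Y_J$ with probability $1/4$. So this class has at most $(8|Q|\sqrt{3b}+4\xi)dN$ pairs.

In total, the bad pairs form a fraction at most $14|Q|\sqrt b+8\xi$ of $\Gamma_q$, which proves (d).

**Computability.** Each property can be tested on a given lift. Property (b) is a bound on the norm of a rational matrix. For (d), it suffices to test each of the finitely many pairs $f,g$ with the least admissible $b$. An exhaustive search over primes and lifts therefore terminates with the required graphs. □
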